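# Asymptotic Duality over Bounded Convex Sets in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

We characterize the bounded closed convex sets in a separable Banach space over which the asymptotic duality theorem of [3] holds, with sequences and for all data. We also characterize those over which every consistent linear program attains its value or has no duality gap. Such sets need not be weakly compact, but those which are not generate Banach spaces of codimension one in their biduals. Applications to moment problems and to weak sequential completeness follow.

## INTRODUCTION

Let $K$ be a bounded closed convex set containing $0$ in a real separable Banach space $X$, and let $K_{-1}^*=\{z\in X^*:(z,x)\ge-1\text{ for all }x\in K\}$. A Banach space $Y$, a bounded linear operator $A:X\to Y$, and vectors $b\in Y$, $c\in X^*$ determine the problems

$$\text{(I)}\qquad \sup(c,x)\quad\text{s.t.}\quad Ax=b,\quad x\in K,$$

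$$\text{(II)}\qquad \inf\{(b,y)+\eta\}\quad\text{s.t.}\quad A^*y-c\in\eta K_{-1}^*,\quad\eta\ge0.$$

In finite dimensions, Ben-Israel, Charnes and Kortanek [3], extending [2], classified the duality states of this pair. For bounded $K$ their theorem says that the value of (I) equals the value of (II) taken over sequences which satisfy the constraint in the limit. Call $K$ *exact* if this remains true for all $Y,A,b,c$ when the limit is taken weak\*. We ask which sets are exact.

If sequences are replaced by nets, as in duality theory for paired spaces [7, 11], no condition on $K$ is needed. In reflexive spaces sequences suffice, and this underlies the sequential optimality conditions of [4, 18]. In the dual of any nonreflexive space some convex set has a weak\* sequential closure smaller than its weak\* closure [12]; see also [13, 16]. These results concern all convex sets of a space at once. Here one set is fixed and the data vary, as in Shapiro and Nemirovski's study of finite-dimensional cones [15].

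Weakly compact sets are exact. The converse is false, and the reason lies in a second property. Over every $K$ which is not weakly compact, some consistent problem fails to attain its supremum, by James's theorem [10], and some consistent problem has a duality gap (Remark 1). Nevertheless, there are such sets over which *no problem has both defects*.

Theorem 1 characterizes the sets over which the two defects never coincide, and Theorem 2 characterizes the exact sets. Both use the faces of the weak\* closure of $K$ in $X^{**}$. In either case $K$ is weakly compact, or it generates a Banach space which, like James's space [9], has codimension one in its bidual. Section 4 draws two consequences for separable $X$:

- $X$ has an equivalent norm with an exact unit ball iff $\dim X^{**}/X\le1$.
- All exact sets in $X$ are weakly compact iff $X$ is weakly sequentially complete.

Unbounded sets and nonseparable spaces are not treated.

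## Notations and Definitions

We regard $X$ as a subspace of $X^{**}$, and write $f(w)$ or $(f,w)$ for $f\in X^*$, $w\in X^{**}$. For $S\subset X^{**}$, $\operatorname{cl}S$ is the norm closure and $\widehat S$ is the weak\* closure. A closed convex $G\subset X$ satisfies $\widehat G\cap X=G$. The closed linear span of a sequence is written $[z_n]$. We put $\sup\varnothing=\max\varnothing=-\infty$ and count $\varnothing$ as weakly compact.

The values of (I) and (II) are $s(I)$ and $i(II)$. Their asymptotic values are

$$sls(I)=\sup\{\limsup_k(c,x_k):x_k\in K,\ \|Ax_k-b\|\to0\},$$

$$ili(II)=\inf\{\liminf_k[(b,y_k)+\eta_k]:\eta_k\ge0,\ z_k\in\eta_kK_{-1}^*,\ A^*y_k-z_k\to c\text{ weak}^*\}.$$

DEFINITIONS.

(i) $K$ is *exact* if $s(I)=ili(II)$ for all data.

(ii) $K$ has the *alternative property* if every consistent problem (I) attains its supremum or satisfies $s(I)=i(II)$.

(iii) A *section* is a set $W=\{w\in\widehat K:A^{**}w=b\}$. The corresponding feasible set is $F=W\cap X$. A *face* always means a nonempty weak\* closed face of $\widehat K$, possibly $\widehat K$ itself.

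(iv) For a weak\* compact convex $S\subset X^{**}$ let
$$S'=\bigcap_{\varepsilon>0}\widehat{S_\varepsilon},\qquad S_\varepsilon=\{w\in S:d(w,X)\le\varepsilon\}.$$
$S$ is *tame* if $S'\subset X$.

(v) For a nonempty bounded convex $G\subset X$, let $E(G)$ be the Banach space whose unit ball is $\operatorname{cl}(G-G)$. A face $S$, with $G=S\cap X$, is a *James face* if

- (J1) $G$ is not weakly compact, and $\widehat G=S$;
- (J2) $u+\varepsilon(u-S)\subset S$ for some $u\in S$ and $\varepsilon>0$;
- (J3) $\dim E(G)^{**}/E(G)=1$.

Two kinds of sections will be used. For a closed subspace $Z$, the quotient map $X\to X/Z$ gives the section $\widehat K\cap\widehat Z$. For bounded sequences $g_k\in X^*$ and $\beta_k\in R$, the equations $g_k(w)=\beta_k$ define a section, with $Ax=(2^{-k}g_k(x))_k\in\ell_2$.

The following known results are needed.

(T1) *Minimax theorem* [8]. Let $S$ be compact and convex, $T$ convex, and $\phi:S\times T\to R$ affine in each variable and continuous in the first. Then $\inf_T\max_S\phi=\max_S\inf_T\phi$.

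(T2) *Simons's inequality* [17]. Let $\phi_k$ be uniformly bounded real functions on a set $F$. Suppose every infinite convex combination of them attains its supremum on $F$. Then
$$\sup_F\limsup_k\phi_k\ge\inf\{\sup_F\phi:\phi\in\operatorname{conv}\{\phi_k\}\}.$$

(T3) *Kadec–Pełczyński theorem* [1, Theorem 1.5.6]. A bounded sequence in $X$ without weak cluster points has a basic subsequence. This is bounded away from $0$, so its coefficient functionals are uniformly bounded.

(T4) Let $V\subset X^{**}$ be a finite-dimensional subspace with $V\cap X=\{0\}$, and let $\ell$ be linear on $V$. By Helly's lemma there is a constant $r$ such that, for each finite subset of $X$, some $f\in X^*$ with $\|f\|\le r$ vanishes on that subset and equals $\ell$ on $V$. If the finite subsets increase to a dense set, the resulting sequence is weak\* null.

For $e\in X^{**}\setminus X$, (T4) gives a weak\* null sequence with $f_k(e)=1$. Together with a countable norming set for $X$, it separates the points of $X+Re$. Hence *weak\* compact subsets of $X+Re$ are metrizable*.

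We write $q$ for a linear functional on $X+Re$ with kernel $X$, so that $|q|$ is a constant multiple of $d(\cdot,X)$. A weak\* compact convex $S\subset X+Re$ thus fails to be tame iff it contains a sequence $w_n$ with $q(w_n)\to0$ which converges weak\* to a point outside $X$.

## 1. The Associated Cone in the Bidual

We first express the values in terms of $W$.

LEMMA 1. *For all data,*
$$sls(I)=i(II)=\max_Wc,\qquad ili(II)=\max_{W'}c.\tag{1}$$

*Proof.* Eliminating $\eta$ and applying (T1) gives
$$i(II)=\inf_y\max_{w\in\widehat K}\,[c(w)+(b-A^{**}w,y)]=\max_Wc.$$
The weak\* cluster points of an asymptotically feasible sequence lie in $W$, so $sls(I)\le\max_Wc$. Conversely, for $w\in W$ the point $(b,c(w))$ lies in the weak closure of the convex set $\{(Ax,c(x)):x\in K\}$, and hence in its norm closure. This proves the first formula.

It follows that $ili(II)$ is the infimum of $\liminf_k\max_W(c+u_k)$ over all weak\* null sequences $u_k$. We may assume $W\ne\varnothing$, and we claim that
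$$ili(II)=\inf_{r>0}\ \sup_{w\in W}\,[c(w)-r\,d(w,X)].\tag{2}$$
If $u_k$ is weak\* null and $\|u_k\|\le r$, then $\liminf u_k(w)\ge-r\,d(w,X)$. This gives "$\ge$".

For the other inequality, take increasing finite-dimensional subspaces $X_k$ with dense union, and let $U_k=\{u\in X_k^\perp:\|u\|\le r\}$. By (T1),
$$\inf_{u\in U_k}\max_W(c+u)=\max_{w\in W}[c(w)-r\,d(w,X_k)]\le\sup_{w\in W}[c(w)-r\,d(w,X)].$$
Every sequence $u_k\in U_k$ is weak\* null, so (2) holds.

Since $c$ is bounded on $W$, the right side of (2) equals $\lim_{\varepsilon\to0}\sup_{W_\varepsilon}c$. By compactness this is $\max_{W'}c$. Q.E.D.

By Lemma 1, properties (i) and (ii) are statements about the sets $F\subset W'\subset W$. These statements, and Definitions (iv) and (v), are unaffected by replacing $X$ with $X\oplus R$ and $K$ with $K\times\{1\}$. *From here through the proof of Theorem 2 we make this replacement.* Thus $K$ lies in a hyperplane $\{a=1\}$ with $a\in X^*$. The cone $C=R_+K$ is the associated cone of [3], and $\widehat C=R_+\widehat K$.

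With a face $S$ we associate
$$G=S\cap X,\qquad P=R_+S,\qquad Q=R_+G,\qquad H=\operatorname{span}S,\qquad E=H\cap X.\tag{3}$$
Since $S$ is a face, $\widehat C\cap H=P$. We norm $H$ by the unit ball $B_H=\operatorname{conv}(S\cup-S)$. Then $H$ is a Banach space in which $P$ and $E$ are closed, and (J2) says that $P$ has interior in $H$.

If $S=\widehat G$, then $B_E=\operatorname{cl}\operatorname{conv}(G\cup-G)$ is weak\* dense in $B_H$. In that case $E(G)$ is the hyperplane $\{a=0\}$ of $E$, up to a factor 2 in the norm, so (J3) says that $\dim E^{**}/E=1$.

The next lemma produces sections whose feasible sets are controlled by finite linear combinations.

LEMMA 2. *Let $e\notin X$ and $\widehat K\subset X+Re$. Let $x_0\in X$, and let $z_n\in X$ converge weak\* to $e$. There is a basic subsequence, again written $z_n$, for which*
$$L=\operatorname{span}\{e,x_0,z_1,z_2,\dots\},\qquad Z=Rx_0+[z_n]$$
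*have the following properties.*

(a) *$K\cap Z\subset\operatorname{cl}(\widehat K\cap L)$.*

(b) *A linear functional $h$ on $L$ is norm continuous if $\sum_n|h(z_n)-\beta|<\infty$ for some real $\beta$.*

*Proof.* Let $\varphi_1,\varphi_2,\ldots\in X^*$ separate the points of $X+Re$. By (T3) and a diagonal argument, we may assume that $(z_n)$ is basic and that
$$\sum_n|\varphi_j(z_n-e)|<\infty\qquad\text{for every }j.\tag{4}$$
After dropping finitely many terms, either $x_0=0$ or $x_0\notin[z_n]$.

Choose $j$ with $\varphi_j(e)\ne0$. The identity
$$\varphi_j(e)\sum\lambda_n=\varphi_j\Big(\sum\lambda_nz_n\Big)-\sum\lambda_n\varphi_j(z_n-e)$$
shows that $\sum\lambda_n$ converges whenever $\sum\lambda_nz_n$ does, and that it defines a bounded functional on $[z_n]$. (This selection is standard; cf. [14].) A functional $h$ as in (b) is therefore bounded on $\operatorname{span}\{z_n\}$. The vectors $e$ and $x_0$, the latter omitted if zero, are independent modulo $[z_n]$. So (b) holds for this sequence and for all its subsequences.

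For (a) we choose indices $n_1<n_2<\cdots$ inductively. Given $n_1,\dots,n_N$, put
$$Z_N=\operatorname{span}\{x_0,z_{n_1},\dots,z_{n_N}\},\qquad L_N=Z_N+Re.$$
We claim that for some $m>n_N$ the following holds: whenever
$$x=y+\sum_{n\ge m}\lambda_nz_n\in K,\qquad y\in Z_N,$$
the point $v=y+(\sum_{n\ge m}\lambda_n)e$ is within $1/N$ of a point of $\widehat K\cap L_N$.

Otherwise there are counterexamples $x^m,v^m$ for all $m>n_N$. Since $K$ is bounded, their coefficients are uniformly bounded, and $(v^m)$ is bounded in $L_N$. By (4), $\varphi_j(x^m-v^m)\to0$ for every $j$. Along a subsequence, $v^m$ converges in norm in $L_N$ and $x^m$ converges weak\* in $\widehat K$. The two limits agree on every $\varphi_j$, so they coincide and lie in $\widehat K\cap L_N$. This contradicts the choice of $v^m$.

Take $n_{N+1}=m$, and pass to the resulting subsequence. For $x\in K\cap Z$, the points $v$ obtained from $x$ at the successive stages converge to $x$ in norm. This proves (a). Q.E.D.

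## 2. Attainment or No Duality Gap

Lemmas 3–5 derive consequences of the alternative property. The first adapts Simons's approach to James's theorem.

LEMMA 3. *Let $K$ have the alternative property. Let $W$ be a section, $w\in W$ and $e\in\widehat F$. If some weak\* null sequence satisfies $f_k(e)=1$ and $f_k(w)\ge0$ for all $k$, then $w\in\widehat F$.*

*Proof.* Otherwise $s=\sup_Fc<c(w)$ for some $c\in X^*$. For $t\ge0$ put
$$\psi(t)=\lim_k\ \inf\{\sup_F(c+tf):f\in\operatorname{conv}\{f_j:j\ge k\}\}.$$
The infima increase with $k$. The function $\psi$ is Lipschitz, with $\psi(0)=s$ and $\psi(t)\ge c(e)+t$. We can therefore choose $t,s_1,s_2$ with
$$s<s_1<\psi(t)<s_2<c(w).$$

Discard finitely many $f_k$, so that all the infima exceed $s_1$. Choose $g_k\in\operatorname{conv}\{f_j:j\ge k\}$ with $\sup_F(c+tg_k)\le s_2$. The functions $c+tg_k$ tend pointwise to $c$ on $F$, while each of their finite convex combinations has supremum greater than $s_1>s$.

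By (T2), some infinite convex combination $\phi\in X^*$ of them does not attain its supremum on $F$. But also
$$\sup_F\phi\le s_2<c(w)\le\phi(w)\le\max_W\phi,$$
which contradicts the alternative property. Q.E.D.

LEMMA 4. *If $K$ has the alternative property, then $\widehat K\subset X+Re$ for some $e\in X^{**}$.*

*Proof.* Suppose that $e,w\in\widehat K$ are linearly independent modulo $X$. Using (T4), choose successively the terms of weak\* null sequences $f_n,g_n$ and points $z_n\in K$ so that
$$f_n(e)=0,\qquad f_n(w)=g_n(e)=g_n(w)=1,\qquad f_n(z_j)=0\quad(j<n),$$
$$|f_k(z_n)|\le2^{-n},\qquad|g_k(z_n)-1|\le2^{-n}\qquad(k\le n).$$
The second line is achieved by taking $z_n$ weak\* close to $e$.

Every weak\* cluster point $e'$ of $(z_n)$ has $g_k(e')=1$ for all $k$, so it lies outside $X$. By (T3) there is a basic subsequence. Let $Z$ be its closed span, and take $e'$ to be one of its cluster points.

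The conditions on $f_k(z_n)$ give $\|f_k|_Z\|\to0$. Hence there are $h_k\in Z^\perp$ with $\|h_k-f_k\|\to0$. After discarding finitely many terms and rescaling, $(h_k)$ is weak\* null and $h_k(w)=1$.

Let $W$ be the section defined by the equations $h_k-h_{k+1}=0$. It contains $w$ and the basic subsequence, so $e'\in\widehat F$. Since $(h_k)$ is weak\* null, every $h_k$ vanishes on $F$, so $w\notin\widehat F$. This contradicts Lemma 3 applied to $e'$ and $(g_k)$. Q.E.D.

LEMMA 5. *Let $K$ have the alternative property. Let $z_n\in C$ converge weak\* to $e\notin X$, and let $w\in\widehat C$ satisfy $w-e\in X$. Put $L_0=\operatorname{span}\{w,e,z_1,z_2,\dots\}$. Then:*

(a) *$w$ lies in the weak\* closure of $X\cap\operatorname{cl}(\widehat C\cap L_0)$.*

(b) *Every linear functional $h$ on $L_0$, continuous or not, which is nonnegative on $\widehat C\cap L_0$ satisfies*
$$h(w-e)+\liminf_nh(z_n)\ge0.\tag{5}$$

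*Proof.* In (b) we may assume that $\beta=\liminf h(z_n)$ is finite, and pass first to a subsequence with $\sum|h(z_n)-\beta|<\infty$.

By Lemma 4 we may apply Lemma 2 with $x_0=w-e$. The section $\widehat K\cap\widehat Z$ has feasible set $F=K\cap Z$. It contains $w/a(w)$, and $e/a(e)\in\widehat F$. By (T4) there is a weak\* null sequence with $f_k(e)=a(e)$ and $f_k(x_0)=0$. Lemma 3 now shows that $w$ lies in the weak\* closure of $C\cap Z$. With Lemma 2(a), this proves (a).

By Lemma 2(b), $h|_L$ extends continuously to $\operatorname{cl}L=Z+Re$. By Lemma 2(a), the extension is nonnegative on $C\cap Z$. Let $c\in X^*$ agree with it on $Z$. Then
$$0\le c(w)=c(x_0)+\lim_nc(z_n)=h(x_0)+\beta.\qquad\text{Q.E.D.}$$

The converse implications will rest on the next lemma.

LEMMA 6. *Let $W$ be a section which is not tame. If the smallest face $S$ containing $W$ is a James face, then $W=\widehat F$.*

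*Proof.* Use the notation (3), and let $j:E\to X$ be the inclusion. Then $j^{**}$ maps the unit ball of $E^{**}$ onto $B_H$. It is injective, because $\dim E^{**}/E=1$ and $H\not\subset X$.

We may thus identify $H$ with $E^{**}$, and the two weak\* topologies agree on bounded sets. Every element of $H^*$ has the form $h+\kappa q$ with $h\in E^*$ and $\kappa\in R$. Norms and interiors below refer to $H$.

Since $W$ is not tame, there are $w_n\in W$ with $q(w_n)\to0$ which converge weak\* to some $e\in W\setminus X$. Normalize $q(e)=1$.

(i) *$W$ meets $\operatorname{int}P$.* Otherwise some nonzero $h+\kappa q$ is nonnegative on $P$ and zero on $W$. Then $h(e)=\lim h(w_n)=0$, and evaluation at $e$ gives $\kappa=0$. So $S\cap\ker h$ is a weak\* closed face which contains $W$ and is smaller than $S$. This is impossible.

(ii) *$\sup_Fc\ge c(w)$ for all $w\in W\cap\operatorname{int}P$ and $c\in X^*$.* Let
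$$M=\{v\in H:A^{**}v=a(v)b\}.$$
The points $z_n=w_n-q(w_n)e$ lie in $M\cap E$ and converge weak\* to $e$. Let $r=\sup\|z_n-e\|$.

Take any $v\in M\cap\operatorname{int}P$. The points $y_n=v+q(v)(z_n-e)$ lie in $M\cap E$ and converge weak\* to $v\in\widehat Q$. For each $m$, the convex sets $\operatorname{conv}\{y_n:n\ge m\}$ and $Q$ are at distance zero, since no element of $E^*$ can separate them strongly.

Choose $y$ in the first set so close to $Q$ that $v_1=(v+y)/2$ lies in $\operatorname{int}P$. Then
$$v_1\in M,\qquad q(v_1)=\tfrac12q(v),\qquad\|v_1-v\|\le\tfrac12r|q(v)|.$$
By taking $m$ large, we also make $|c(v_1-v)|$ and $|a(v_1-v)|$ as small as we please.

Start from $w$ and repeat this step. The iterates converge in norm to a point $x\in M\cap P\cap\ker q=M\cap Q$. We can keep $c(x)$ and $a(x)$ arbitrarily close to $c(w)$ and $1$. Since $x/a(x)\in F$, (ii) follows.

By (i), $W\cap\operatorname{int}P$ is norm dense in $W$. Hence $\sup_Fc=\max_Wc$ for all $c$, which means $W=\widehat F$. Q.E.D.

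THEOREM 1. *A bounded closed convex set $K$ in a separable Banach space $X$ has the alternative property iff every face $S$ of $\widehat K$ for which $S\cap X$ is not weakly compact is a James face.*

*In particular, a set with the alternative property is weakly compact or satisfies $\dim E(K)^{**}/E(K)=1$.*

*Proof.* *If:* Consider a consistent problem. If $F$ is weakly compact, the supremum is attained. If not, then $W$ is not tame, since $\widehat F\subset W'$, and the smallest face containing $W$ is a James face. By Lemmas 6 and 1, $s(I)=i(II)$.

*Only if:* Let $S$ be a face for which $G$ is not weakly compact, and use the notation (3). Fix $e\in\widehat G\setminus X$. By Lemma 4, $\widehat K\subset X+Re$, so $\widehat K$ is metrizable. Normalize $q(e)=1$.

(i) *If $e'\in\widehat Q$, $w\in P$ and $q(w)q(e')>0$, then $w\in\widehat Q$.* Rescale $e'$ so that $w-e'\in X$, and take $z_n\in Q$ converging weak\* to $e'$. Since $\widehat C\cap H=P$ and $P\cap X=Q$, the assertion follows from Lemma 5(a).

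(ii) *There are $u\in\widehat Q$ with $q(u)=1$ and $\varepsilon>0$ such that $u-\varepsilon G\subset P$.* Let $(p_j)$ be norm dense in $G$, and put
$$u=e+\sum_{j\ge1}2^{-j}p_j,\qquad\Phi=\{v\in P:u-\delta v\in P\text{ for some }\delta>0\}.$$
The convex cone $\Phi$ contains $e$ and every $p_j$. If a sum of elements of $\widehat C$ belongs to $\Phi$, then so does each summand.

Suppose $p\in G\setminus\Phi$. An equation $\phi_1-\phi_2-\lambda p=v$ with $\phi_1,\phi_2\in\Phi$, $\lambda>0$ and $v\in\widehat C$ would put $p$ in $\Phi$. So $p\notin\operatorname{span}\Phi$, and the functional $h$ on $\operatorname{span}\Phi+Rp$ given by $h|_\Phi=0$, $h(p)=1$ is nonnegative at all points of $\widehat C$ in its domain.

Choose $z_n=p_{i_n}+p_{j_n}$ with $p_{i_n}\to p$ in norm and $p_{j_n}\to e$ weak\*. Apply (5) with limit $p+e$ and with $w=e$. It gives $-1\ge0$. Hence $G\subset\Phi$.

If no single $\varepsilon$ served for all of $G$, there would be $x_n\in G$ with $u-4^{-n}x_n\notin P$. But $x=\sum2^{-n}x_n$ lies in $G$, so $u-\delta x\in P$ for some $\delta>0$. Then $u-\delta2^{-n}x_n\in P$ for all $n$, a contradiction once $4^{-n}\le\delta2^{-n}$.

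(iii) *$S$ satisfies* (J1) *and* (J2). By (i), every $w\in P$ with $q(w)\ge0$ lies in $\widehat Q$. Suppose $w\in P$ and $q(w)=-1$. Then $u+w-\varepsilon G\subset P\cap X=Q$. So $\widehat Q$ contains $u+w-\varepsilon e$, at which $q$ is negative, and (i) gives $w\in\widehat Q$.

Thus $P=\widehat Q$ and $S=\widehat G$. Taking weak\* closures in (ii) gives $u-\varepsilon S\subset P$, and therefore
$$u+\varepsilon B_H\subset P.\tag{6}$$

(iv) *Every $h\in E^*$ which is nonnegative on $Q$ has an extension to $H$ which is nonnegative on $P$.* Let $w\in\operatorname{int}P$ with $t=q(w)>0$. We claim that $w+\frac t2(G-e)$ meets $\operatorname{int}P$.

Otherwise some nonzero $g\in H^*$ is nonnegative on $P$ and nonpositive on $w+\frac t2(G-e)$. Then $g(w)>0$, and
$$g(w-te)+g(tz)\le-g(w)\qquad(z\in G).$$
This contradicts (5) for a sequence in $tG$ converging weak\* to $te$.

We can therefore halve $q(w)$ by a step of $H$-norm at most $t$, while staying in $\operatorname{int}P$. Repeating this, we reach in the limit a point of $Q$ within $2t$ of $w$.

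Now extend $h$ to any element of $H^*$. It follows that $h(w)\ge-2\|h\|q(w)$ for $w\in\operatorname{int}P$ with $q(w)>0$. By continuity this holds for all $w\in P$ with $q(w)>0$. Hence
$$\kappa=\sup\{-h(w):w\in P,\ q(w)=1\}$$
is finite. If $v\in P$ and $q(v)=-1$, then $h(v+w)\ge0$ for all these $w$, so $h(v)\ge\kappa$. Thus $h+\kappa q$ is the required extension.

(v) *$S$ satisfies* (J3). Let $h\in E^*$ be arbitrary. Let $g\in X^*$ satisfy $g\le h$ on $G$, and let $z_n\in G$ converge weak\* to $u/2\in S$. Extend $h-g$ as in (iv). By (6), we may apply (5) to the sequence $2z_n$ and to $w=u-\varepsilon x$, for any $x\in B_E$. This gives
$$\varepsilon\|h-g\|_{E^*}\le2\,[\liminf_nh(z_n)-g(u/2)].\tag{7}$$

Let $\underline h$ be the weak\* lower semicontinuous hull on $S$ of the bounded affine function $h|_G$. By metrizability we can choose $z_n$ with $h(z_n)\to\underline h(u/2)$. Being convex and lower semicontinuous, $\underline h$ is the supremum of its minorants of the form $g+\text{const}$, $g\in X^*$. The constant can be absorbed into $g$, because $a=1$ on $S$. So the right side of (7) can be made arbitrarily small.

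The restrictions of elements of $X^*$ are therefore norm dense in $E^*$. Equivalently, the inclusion $j:E\to X$ has an injective second adjoint. The range of $j^{**}$ is $H=E+Re$, so $\dim E^{**}/E=1$. Q.E.D.

## 3. The Duality States

We use the terminology of [3]. Problem (I) is CONS if it is consistent and INC if not. It is AC if it has an asymptotically feasible sequence and SINC if not. Since $K$ is bounded, (II) is always consistent. It is BD or UBD according as $i(II)>-\infty$ or not, and ABD or AUBD according as $ili(II)>-\infty$ or not.

By Lemma 1, the state is determined by which of the sets $F\subset W'\subset W$ are empty. This leaves the four possibilities in Table A. States 1, 2 and 4 are numbered as in [3]. The remaining one is not among the eleven states of [3], and we number it 12.

TABLE A

| (II) \ (I) | CONS | INC, AC | SINC |
|---|---|---|---|
| ABD | **1** ($F\ne\varnothing$) | **12** ($F=\varnothing\ne W'$) | 0 |
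| BD, AUBD | 0 | **2** ($W'=\varnothing\ne W$) | 0 |
| UBD | 0 | 0 | **4** ($W=\varnothing$) |

THEOREM 2. *For a bounded closed convex set $K$ in a separable Banach space, the following are equivalent.*

(a) *$K$ is exact.*

(b) *State 12 does not occur over $K$.*

(c) *Every face of $\widehat K$ is tame or is a James face.*

*These conditions imply the alternative property. Furthermore, the states which occur over $K$ are precisely*

- *1 and 4, if $K$ is weakly compact;*
- *1, 2 and 4, if $K$ is exact but not weakly compact;*
- *1, 2, 4 and 12, if $K$ is not exact.*

*Proof.* (a) ⇒ (b). In state 12 we have $s(I)=-\infty<ili(II)$.

(b) *implies the alternative property.* Suppose a consistent problem has an unattained value $s$, and $c(w)>s$ for some $w\in W$. Adjoin the equation $c(x)=s$. The new problem is inconsistent.

Take $x_n$ feasible for the old problem with $c(x_n)\to s$. For suitable $t_n\to0$, the points $(1-t_n)x_n+t_nw$ belong to the new section. Their distances from $X$ tend to $0$, so the new problem is in state 12.

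(b) ⇒ (c). Lemma 4 and Theorem 1 now apply. Let $S$ be a face which is not tame. It suffices to show that $G=S\cap X$ is not weakly compact, so suppose that it is.

Take $w_n\in S$ with $q(w_n)\to0$, converging weak\* to a point $e$ with $q(e)=1$ after normalization. Apply Lemma 2 to $z_n=w_n-q(w_n)e$ and $x_0=0$. Since $\widehat K\cap\operatorname{span}S=S$, we obtain $K\cap[z_n]\subset G$.

The sets $K\cap[z_n]_{n\ge m}$ are thus weakly compact and decreasing. Their intersection is empty, because $(z_n)$ is basic and $K\subset\{a=1\}$. So $K\cap Z=\varnothing$ for some $Z=[z_n]_{n\ge m}$. The section $\widehat K\cap\widehat Z$ contains $e$ and all $w_n$ with $n\ge m$. It is therefore in state 12, contrary to (b).

(c) ⇒ (a). If a section $W$ is tame, then $W'=F$. If it is not, the smallest face containing it is not tame, and so is a James face. Lemma 6 then gives $W=W'=\widehat F$. In both cases $ili(II)=s(I)$ by (1).

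*The list of states.* States 1 and 4 occur with $A=0$. If $K$ is weakly compact, then $W=F$ for all data, and no other state occurs.

Otherwise take $e\in\widehat K\setminus X$ and a weak\* null sequence with $f_k(e)=1$. The section defined by the equations $f_k=1$ contains $e$. All its points are at distance at least $1/\sup\|f_k\|$ from $X$, so it is in state 2. Q.E.D.

From now on we return to the original setting, in which $0\in K$.

*Remark 1. If $K$ is not weakly compact, some consistent problem over $K$ has a duality gap.*

*Proof.* With $e$ and $f_k$ as above, impose the equations $f_k-f_{k+1}=0$ and take $c=f_1$. Then $s(I)=0$, while $e\in W$ gives $i(II)\ge1$.

*Remark 2. Every nonreflexive separable $X$ has an equivalent norm whose unit ball lacks the alternative property.* Thus the conditions on proper faces cannot be omitted, even when $\dim X^{**}/X=1$.

*Proof.* Fix $a\in X^*$ of norm one. By (T3), the hyperplane $\{a=1\}$ contains a bounded basic sequence $(z_n)$ without weak cluster points. Let $G$ be its closed convex hull, and let $K=\operatorname{cl}\operatorname{conv}(G\cup-G\cup\frac12B_X)$. Then $\widehat G$ is the face of $\widehat K$ on which $a=1$.

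On $\widehat G$ the coefficient functionals satisfy $z_n^*\ge0$ and $\sum z_n^*\le1$. Condition (J2) would force $z_n^*(u)\ge\varepsilon/(1+\varepsilon)$ for all $n$. So $\widehat G$ is not a James face, and Theorem 1 applies.

## 4. Applications

Both applications use the following supply of exact sets. The renorming in its proof is the classical one for obtaining strict convexity.

LEMMA 7. *Let $E$ be a Banach space with $\dim E^{**}/E=1$. Let $j:E\to X$ be bounded, injective and not weakly compact. Then $j$ maps the unit ball of some equivalent norm on $E$ onto an exact set which is not weakly compact.*

*Proof.* The range of $j^{**}$ is $jE+Re$ for some $e\notin X$. Hence $j^{**}$ is injective and $(j^{**})^{-1}(X)=E$. Let $\varphi_k\in X^*$, with $\|\varphi_k\|\le1$, separate the points of $X+Re$, and put
$$|x|^2=\|x\|_E^2+\sum_k2^{-k}\varphi_k(jx)^2.$$
This norm comes from an embedding of $E$ in $E\oplus_2\ell_2$. Its bidual norm is therefore given by the same formula, and is strictly convex.

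Let $K$ be the image of the new unit ball. Then $\widehat K$ is the injective image of the bidual ball, and $K=\widehat K\cap X$ is closed. The proper faces of $\widehat K$ are points, which are tame. The set $\widehat K$ itself is a James face. Now apply Theorem 2. Q.E.D.

For example, let $j$ be the inclusion of James's space [9] in $c_0$, and let $\varphi_k$ be the coordinates. We obtain the exact set
$$K=\Big\{x\in c_0:\ \sup_{m,\ p_1<\dots<p_m}\sum_{i<m}(x_{p_{i+1}}-x_{p_i})^2+\sum_k2^{-k}x_k^2\le1\Big\}.$$
Over this set some consistent problems have unattained suprema and some have duality gaps, but none has both.

### Moment problems

In a reflexive space, $Ax=b$ has a solution of norm at most one iff $(b,y)+\|A^*y\|\ge0$ for all $y$. Consider the asymptotic form of this criterion:

(M) *For all $Y,A,b$, the equation $Ax=b$ has a solution with $\|x\|\le1$ iff*
$$\liminf_k\,[(b,y_k)+\|A^*y_k-u_k\|]\ge0$$
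*for every sequence $y_k\in Y^*$ and every weak\* null sequence $u_k\in X^*$.*

COROLLARY 1. *For a separable Banach space $X$, the following are equivalent.*

(a) *$\dim X^{**}/X\le1$.*

(b) *$X$ has an equivalent norm whose unit ball is exact.*

(c) *$X$ has an equivalent norm for which* (M) *holds.*

(d) *Some bounded closed convex set with interior in $X$ has the alternative property.*

*Proof.* (a) ⇒ (b). If $X$ is reflexive, its ball is weakly compact. Otherwise apply Lemma 7 to the identity.

(b) ⇔ (c). Let $K$ be the unit ball and take $c=0$. The condition in (M) says that $ili(II)\ge0$, which by (1) means $W'\ne\varnothing$. So (M) says that state 12 does not occur, and Theorem 2 applies.

(b) ⇒ (d) is part of Theorem 2.

(d) ⇒ (a). Here $E(K)$ is $X$ with an equivalent norm. If $K$ is weakly compact then $X$ is reflexive, and otherwise Theorem 1 gives $\dim X^{**}/X=1$. Q.E.D.

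### Weak sequential completeness

COROLLARY 2. *For a separable Banach space $X$, the following are equivalent.*

(a) *$X$ is weakly sequentially complete.*

(b) *Every bounded closed convex set in $X$ with the alternative property is weakly compact.*

(c) *Every exact bounded closed convex set in $X$ is weakly compact.*

*Proof.* (a) ⇒ (b). Suppose $e\in\widehat K\setminus X$. By Lemma 4, $\widehat K$ is metrizable. So $e$ is the weak\* limit of a sequence in $K$, contrary to (a).

(b) ⇒ (c) follows from Theorem 2.

(c) ⇒ (a). Suppose $z_n\in X$ converges weak\* to $e\notin X$, and let $D$ be the closed absolutely convex hull of $\{z_n\}$. The set
$$\Big\{\lambda_0e+\sum_{n\ge1}\lambda_nz_n:\sum_{n\ge0}|\lambda_n|\le1\Big\}$$
is weak\* compact and contains $D$. Hence $\widehat D\subset X+Re$.

The construction of Davis, Figiel, Johnson and Pełczyński [6, Lemma 1] gives a Banach space $E$ and a bounded injection $j:E\to X$ such that $(j^{**})^{-1}(X)=E$ and
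$$D\subset jB_E\subset\operatorname{cl}(2^nD+2^{-n}B_X)\qquad(n\ge1).$$
The second inclusion gives $j^{**}B_{E^{**}}\subset2^n\widehat D+2^{-n}B_{X^{**}}$ for every $n$. So the range of $j^{**}$ lies in the closed subspace $X+Re$, and $\dim E^{**}/E\le1$.

The first inclusion shows that $j$ is not weakly compact, so $\dim E^{**}/E=1$. Lemma 7 now contradicts (c). Q.E.D.

In $\ell_1$ or $L_1[0,1]$, therefore, every bounded closed convex set which is not weakly compact carries a single linear program with both a duality gap and an unattained supremum. By Corollary 2, this strengthening of James's theorem holds in a separable Banach space precisely when the space is weakly sequentially complete. For strengthenings in a different direction, which restrict the objectives required to attain their suprema, see [5].
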